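# Phase Retrieval with Unlimited One-Sided Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for outlier-robust phase retrieval assume that few of the pairs $(a_i,y_i)$ are corrupted. We ask whether the sign of an error matters. Our adversary deletes an $\alpha$-fraction of $m$ Gaussian measurements and inserts $\epsilon m$ arbitrary pairs. It may also insert any number of pairs whose intensities are too low, with sampling vectors of its choice.

For $\alpha<0.3173\ldots$ and a small constant $\epsilon$, we recover the signal to any precision in nearly-linear time with $m=O(d)$. For larger $\alpha$, the sample size needed by efficient algorithms jumps to $d^3$, and at $\alpha=0.4581\ldots$ it jumps to $d^5$. If the unlimited errors are too high instead, it is $d^2$ for every $\alpha<1/2$. We give polynomial-time algorithms and low-degree lower bounds that match up to logarithmic factors. Without a limit on computation, $O(d)$ measurements suffice in all these cases.

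## 1 Introduction

In real phase retrieval, one recovers $x\in\mathbb R^d$, up to sign, from pairs $(a_i,y_i)$ with $y_i=\langle a_i,x\rangle^2$. The paper [1] does this in nearly-linear time from $\widetilde O(d)$ Gaussian pairs, after an adversary has replaced a small constant fraction of them.

The initialization in [1] rests on a one-sided fact. An outlier adds a positive semidefinite term to $\sum_i y_ia_ia_i^\top$, so it can create false directions but cannot erase the true one. Yet the corruption model charges every outlier the same price. Physical errors often have a known sign: occlusion and saturation lower a reading, while stray light raises it. We therefore make errors of one sign free.

**Definition 1.1** (One-Sided Corruption). Let $\|x\|_2=1$. A pair $(a,y)$ is *valid* in the *dimming* model if $y\le\langle a,x\rangle^2$, and in the *brightening* model if $y\ge\langle a,x\rangle^2$. Draw $m$ *exact* pairs $(a_i,\langle a_i,x\rangle^2)$ with independent $a_i\sim\mathcal N(0,I)$. After seeing $x$ and these pairs, an $(\alpha,\epsilon)$-adversary

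1. deletes at most $\alpha m$ exact pairs,
2. inserts any number of valid pairs, and
3. inserts at most $\epsilon m$ arbitrary pairs.

**Problem 1.2.** Given the resulting $n$ pairs in arbitrary order and $\Delta\in(0,1/2)$, find $z$ with $r(z):=\min\{\|z-x\|_2,\|z+x\|_2\}\le\Delta$.

Taking $\alpha=\epsilon$ and omitting step 2 recovers the problem of [1]. With step 2, almost all of the input may be wrong.

The two models have the same statistical threshold. For a unit vector $z\ne\pm x$, the difference $\langle a,z\rangle^2-\langle a,x\rangle^2$ takes each sign with probability $1/2$, and these events have VC dimension $O(d)$. So if $\alpha+\epsilon<1/2$ and $m\ge Cd$, then $\pm x$ are the unit vectors that make the fewest pairs invalid. If $\alpha>1/2$, the adversary can report the smaller (or the larger) of the intensities of two orthogonal signals, and recovery is impossible. This leaves the algorithmic question:

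> *How many exact measurements does an efficient algorithm need when errors of one sign are free, and does the answer depend on the sign?*

### 1.1 Our Results and Contributions

Let $g\sim\mathcal N(0,1)$ and define
$$\alpha_1=\Pr[g^2>1]=0.3173\ldots,\qquad \alpha_2=\Pr[g^2>3-\sqrt6]=0.4581\ldots.$$

**Theorem 1.3** (Main, Informal). *Fix $\alpha$ and a sufficiently small $\epsilon>0$. Up to logarithmic factors, the following values of $m$ are sufficient for polynomial-time recovery and necessary for low-degree algorithms.*

| Deleted fraction | Dimming | Brightening |
|---|---|---|
| $0\le\alpha<\alpha_1$ | $d$ | $d^2$ |
| $\alpha_1<\alpha<\alpha_2$ | $d^3$ | $d^2$ |
| $\alpha_2<\alpha<1/2$ | $d^5$ | $d^2$ |

*For dimming with $\alpha<\alpha_1$, it suffices to take $m=O(d)$, and the running time is $\widetilde O(nd\log(1/\Delta))$.*

The formal statements are Theorems 3.1 and 6.1. The nearly-linear-time guarantee of [1] thus survives unlimited dimming, with a sample size that no longer depends on $\Delta$. Dimming is the easier model when few pairs are deleted, and the harder one when many are.

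The fast algorithm needs neither Gaussian vectors nor the value of $\|x\|_2$. It solves every covering program $\min\{\operatorname{tr}X: X\succeq0,\ a_i^\top Xa_i\ge y_i\}$ that has a sharp rank-one optimum, even when some false constraints have been added (Theorem 3.3).

The lower bounds are unconditional statements about low-degree polynomial tests. For general polynomial-time algorithms they are evidence of hardness, not a proof.

### 1.2 Our Approach and Techniques

**Step 1: Initialization.** Put $b_i=a_i/\sqrt{y_i}$. In the dimming model every valid pair has $\langle b_i,x\rangle^2\ge1$. Hence every reweighting of valid pairs keeps the direction $x$ large, and we do not need to find the exact pairs. We control the arbitrary pairs by capping the weights. Once the scale is known, a single packing SDP and its dual give the starting point.

**Step 2: Reweighted Power Iteration.** Robust mean estimation of gradients is unavailable, because the exact pairs may be a tiny minority. At each iterate we instead put as much weight as possible on violated constraints, subject to $M=\sum_iw_ib_ib_i^\top\preceq I$. We then take a damped power step with $M$.

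**The Exponents.** A dimmed reading $y$ says that $\langle a,x\rangle$ avoids the interval $(-\sqrt y,\sqrt y)$. Moments up to order $4j-2$ can distinguish this from Gaussian behavior when $\sqrt y$ exceeds the smallest positive zero of the Hermite polynomial of degree $2j$. For $j=1,2,3$, these zeros are $1$, $0.742$ and $0.617$. By deleting the brightest readings, the adversary forces us from order $2$ to order $6$ and then to order $10$. Moments of order $L$ cost $d^{L/2}$ samples. The main difficulty is to show that the same order keeps working once part of $x$ has been learned (Lemma 4.2).

### 1.3 Related and Prior Works

**Robust Phase Retrieval.** The closest works are [1] and its successors [2, 7, 8], which treat heavy-tailed noise and other link functions. All of them bound the total fraction of corrupted pairs by a small constant. The works [15, 17, 18] corrupt only intensities. Polytope methods [10, 17] use intensities as upper bounds, and our covering program is a one-sided form of PhaseLift [3]. We know of no earlier guarantee with an unbounded number of adversarial pairs that carry wrong intensities.

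**Semi-Random Models.** The works [5, 16, 19] allow unlimited extra measurements of a linear model, but these must be correct, or have small total error. We borrow two ideas from [19]: choosing new weights at every iterate, and splitting a weighted sum into a "short" part and a "flat" part.

**Semidefinite and Sharp Optimization.** The covering program also relaxes multicast beamforming, which is NP-hard [22]. Nearly-linear-time positive SDP solvers [21] depend polynomially on $1/\Delta$. Their use with capped weights comes from [4]. The methods of [14, 25] converge linearly, at rates that depend on the conditioning of the whole input, which our adversary controls. Our notion of sharpness adapts that of [14], and our step sizes follow [9].

**Moment Methods.** Hardness by moment matching comes from [12, 13]. The rate $d^{L/2}$ appears for uncorrupted single-index models in [6], and growing a subspace from moments follows [11]. See [20] for the low-degree method.

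### 1.4 Roadmap

Section 2 collects tools. Section 3 reduces the algorithmic results to initialization (Section 4) and refinement (Section 5). Section 6 proves the lower bounds, and Section 7 lists open problems. The appendices contain the probabilistic estimates.

## 2 Preliminary and Background

**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a tensor of order $l$, these refer to its $d^{\lfloor l/2\rfloor}\times d^{\lceil l/2\rceil}$ flattening. Let $N$ be $n+d$ plus the number of nonzero input entries. Time counts arithmetic operations.

Set $s=1$ for dimming and $s=-1$ for brightening, so a pair is valid when $s(\langle a,x\rangle^2-y)\ge0$. Let $B$ be the set of invalid input pairs. We use symmetrization, contraction, VC bounds and Gaussian covariance concentration as in [24].

**Hermite Polynomials.** Let $\psi_l$ be the orthonormal Hermite polynomials. The Hermite tensor $\Psi_l(a)$ satisfies $\langle\Psi_l(a),v^{\otimes l}\rangle=\psi_l(\langle a,v\rangle)$ for unit $v$. For standard Gaussian $a$, it satisfies $\mathbf E\langle\Psi_l(a),A\rangle^2\le\|A\|_F^2$ for every tensor $A$.

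**Packing SDP.** Given vectors $b_i$, values $\ell_i\ge0$ and caps $\bar w_i>0$, consider
$$\max\ \sum_iw_i\ell_i\quad\text{subject to}\quad\sum_iw_ib_ib_i^\top\preceq I,\quad0\le w_i\le\bar w_i.\tag{$*$}$$
We always set $w_i=0$ when $\ell_i=0$. By SDP duality, the optimal value is
$$\mathsf{OPT}=\min_{E\succeq0}\Phi(E),\qquad\Phi(E)=\operatorname{tr}E+\sum_i\bar w_i(\ell_i-b_i^\top Eb_i)_+.$$

**Lemma 2.1** ([21, Corollary 1.2]; see also [4, Lemma 4.4]). *In time $\widetilde O(N\operatorname{poly}(1/\xi)\log(1/\delta))$, with probability $1-\delta$, one can find a feasible $w$ of value at least $(1-\xi)\mathsf{OPT}$ and a matrix $E\succeq0$ with $\Phi(E)\le(1+\xi)\mathsf{OPT}$. The matrix is represented implicitly and can be multiplied by a vector within the same time bound.*

To obtain this form, apply the cited solver to the matrices $\ell_i^{-1}(b_ib_i^\top\oplus\bar w_i^{-1}e_ie_i^\top)$, and let $E$ be the upper left block of the covering solution. That solution is an average of normalized matrix exponentials, each of which may be replaced by a Taylor polynomial [21, Lemma 4.2].

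**Power Method.** For $X\succeq0$, using $\widetilde O(1/\xi)$ products with $X$, one finds a unit $v$ with $v^\top Xv\ge(1-\xi)\|X\|_2$ with probability $0.99$.

## 3 Overview

**Theorem 3.1** (Main). *Fix $\alpha<1/2$. There are $\epsilon,C>0$, depending only on $\alpha$, such that the following holds with probability $1-o(1)$ over the Gaussian vectors as $d\to\infty$. For every unit $x$ and every $(\alpha,\epsilon)$-adversary, Problem 1.2 can be solved with probability $0.9$:*

*(a) in time $\widetilde O(nd\log(1/\Delta))$, for dimming with $\alpha<\alpha_1$ and $m\ge Cd$;*

*(b) in time $(n\log(1/\Delta))^{C}$, when $m\ge d^{L/2}\log^{L+1}d$. Here $L=4$ for brightening, $L=6$ for dimming with $\alpha<\alpha_2$, and $L=10$ for dimming otherwise.*

Part (a) follows from a result about arbitrary inputs. Say that a matrix $X$ *violates* the pair $(a,y)$ if $a^\top Xa<y$.

**Definition 3.2** (Sharpness). Let $x\ne0$, $\mu\in(0,1]$, and let $K\ge1$ be an integer. A list of pairs is *$(\mu,K)$-sharp at $x$* if every $X\succeq0$ that violates fewer than $K$ pairs satisfies
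$$\operatorname{tr}X\ge\|x\|_2^2+\mu\|X-xx^\top\|_*.$$

Adding pairs to a list preserves sharpness.

**Theorem 3.3** (Sharp Instances). *Suppose the input is $(\mu,K)$-sharp at $x$, and $xx^\top$ violates at most $10^{-6}\mu^2K$ pairs. Given $\mu$ and $K$, with probability $0.9$ we can find $z$ with $r(z)\le\Delta\|x\|_2$ in time $\widetilde O\big(N(\mu^{-O(1)}+\mu^{-2}\log(1/\Delta))\big)$.*

We use three lemmas, proved in Appendix A, Section 4 and Section 5 respectively.

**Lemma 3.4** (Gaussian Pairs). *For each $\alpha<1/2$ there are $\gamma,C>0$ such that, for $m\ge Cd$, the following holds with probability $1-o(1)$. The Gaussian vectors satisfy $\sum_ia_ia_i^\top\preceq2mI$. Moreover, for every unit $x$ and every set $S$ of at least $(1-\alpha)m$ exact pairs:*

*(i) if $\alpha<\alpha_1$, then $S$ is $(\gamma/3,\lceil\gamma m\rceil)$-sharp at $x$;*

*(ii) for every unit $z$ and either sign $s$, at least $2\gamma m$ pairs in $S$ satisfy $s(y_i-\langle a_i,z\rangle^2)\ge\gamma r(z)/2$.*

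**Lemma 3.5** (Initialization). *(a) In the setting of Theorem 3.3, with probability $0.95$ and in time $\widetilde O(N\mu^{-O(1)})$, we can find $\tau\in[3\|x\|_2^2,24\|x\|_2^2]$ and $z$ with $r(z)\le\mu\|x\|_2/128$.*

*(b) In the setting of Theorem 3.1(b), fix $\rho\in(0,1)$ and let $\epsilon$ be small in terms of $\alpha$ and $\rho$. In polynomial time we can find a list of unit vectors, one of which has $r(z)\le3\rho$.*

**Lemma 3.6** (Refinement). *(a) From the output of Lemma 3.5(a), with probability $0.95$ we can reach $r(z)\le\Delta\|x\|_2$ in time $\widetilde O(N\mu^{-2}\log(1/\Delta))$.*

*(b) In either model, assume the event of Lemma 3.4 and let $\epsilon$ be small in terms of $\gamma$. From a unit vector with $r(z)\le\gamma^2/128$, with probability $0.95$ we can reach a unit vector with $r(z)\le\Delta$ in time $\widetilde O(nd\log(1/\Delta))$.*

*Proof of Theorems 3.3 and 3.1.* Parts (a) of Lemmas 3.5 and 3.6 give Theorem 3.3. Together with Lemma 3.4(i), this gives Theorem 3.1(a).

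For Theorem 3.1(b), take $\rho=\gamma^2/384$ and refine every vector in the list with target accuracy $\Delta'=\gamma\Delta/(4m)$. Say that a pair *refutes* $z$ if $s(y_i-\langle a_i,z\rangle^2)>\Delta'\|a_i\|_2^2$. Output the refined vector that is refuted by the fewest pairs.

Some candidate has $r(z)\le\Delta'$, and hence $\|zz^\top-xx^\top\|_2\le\Delta'$. No valid pair refutes it, so at most $\epsilon m$ pairs do. On the other hand, exact pairs have $\|a_i\|_2^2\le2m$. By Lemma 3.4(ii), any candidate with $r(z)>\Delta$ is refuted by at least $2\gamma m>\epsilon m$ pairs. ∎

## 4 Initialization

### 4.1 Sharp Instances

Discard the pairs with $y_i\le0$, which are never violated, and put $b_i=a_i/\sqrt{y_i}$. At least $K$ pairs remain, by Definition 3.2 with $X=0$.

> **Algorithm 1: Initialization for Sharp Instances**
>
> 1. Let $\tau$ be the $K$-th largest of the numbers $\|b_i\|_2^{-2}\in(0,\infty]$.
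> 2. Solve $(*)$ with $\ell_i=1$, $\bar w_i=\tau/K$ and $\xi=1/2$. If the value found exceeds $\tau/6$, double $\tau$ and repeat this step.
> 3. Solve the same program with $\xi=10^{-6}\mu^2$. Let $X$ be the dual solution.
> 4. Run the power method on $X$ with this $\xi$ to get $v$. Return $\tau$ and $z=(v^\top Xv)^{1/2}v$.

This algorithm and Algorithm 2 commute with rescaling the signal, so we analyze them with $\|x\|_2=1$.

**Lemma 4.1.** *Let $X\succeq0$ and $\theta\ge0$. If fewer than $K$ pairs have $b_i^\top Xb_i<1-\theta$, then*
$$\operatorname{tr}X\ge1-\theta\qquad\text{and}\qquad\operatorname{tr}X+2\theta\ge1+\mu\|X-xx^\top\|_*.$$

*Proof.* For $\theta<1$, sharpness applied to $X/(1-\theta)$ gives $\operatorname{tr}X\ge1-\theta+\mu\|X-(1-\theta)xx^\top\|_*$. Both claims follow, the second by the triangle inequality. For $\theta\ge1$, use $\|X-xx^\top\|_*\le\operatorname{tr}X+1$. ∎

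*Proof of Lemma 3.5(a).* Let $\tau_0$ be the value in step 1. One of the $K$ shortest vectors $b_i$ satisfies $\langle b_i,x\rangle^2\ge1$, so $\tau_0\le1$. The matrix $\tau_0I$ violates fewer than $K$ pairs, so $\tau_0\ge1/d$.

For $X\succeq0$, let $\theta\in[0,1]$ be the $K$-th largest of the numbers $(1-b_i^\top Xb_i)_+$. Then $\Phi(X)\ge\operatorname{tr}X+\tau\theta$. Lemma 4.1 gives
$$\min\{1,\tau\}\le\mathsf{OPT}\le\Phi(xx^\top)\le1+\tau|B|/K.$$
So step 2 cannot stop while $\tau<3$, and must stop once $\tau\ge12$. It ends after $O(\log d)$ rounds with $\tau\in[3,24]$. In particular,
$$\zeta:=\tau|B|/K\le(\mu/200)^2.\tag{1}$$

Since $\tau\ge2$, Lemma 4.1 also gives $\Phi(X)\ge1+\mu\|X-xx^\top\|_*$. The matrix in step 3 has $\Phi(X)\le(1+\xi)(1+\zeta)$. Therefore
$$\delta:=\|X-xx^\top\|_*\le(\zeta+2\xi)/\mu\le27\cdot10^{-6}\mu.$$

The top eigenvalue of $X$ is within $\delta$ of $1$, and the others are at most $\delta$. Let $v_1$ be the top eigenvector. Projecting its eigenvalue equation onto $x^\perp$ gives $\sin\angle(v_1,x)\le2\delta$. The power method gives $\sin^2\angle(v,v_1)\le2\xi$ and $|v^\top Xv-1|\le\delta+\xi$. Hence $r(z)\le4\delta+3\sqrt\xi\le\mu/128$. The running time follows from Lemma 2.1. ∎

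### 4.2 Higher Moments

Call an open set $O\subseteq\mathbb R^2$ *witnessed* if there is a polynomial $q$ of degree at most $L$ such that

- $q$ is bounded below and $\mathbf Eq(g)=-1$;
- $q(t)\ge0$ whenever $s((c+t)^2-u)\ge0$ for some $(c,u)\in O$.

Here $u$ stands for a rescaled intensity, $c$ for the known part of $\langle a,x\rangle$, and $t$ for the unknown part. Let $\Omega$ be the union of all witnessed sets. The next two lemmas are proved in Appendix B.

**Lemma 4.2.** *For every $c\in\mathbb R$, we have $\Pr[(c,(c+g)^2)\in\Omega]\ge\bar\alpha$. Here $\bar\alpha=\alpha_2$ for dimming with $L=6$, and $\bar\alpha=1/2$ for dimming with $L=10$ or brightening with $L=4$.*

**Lemma 4.3.** *Fix $\delta>0$ and an even $L$, and let $m\ge d^{L/2}\log^{L+1}d$. With probability $1-o(1)$, the Gaussian vectors have the following property. For all $w\in[0,1/m]^m$ and $1\le l\le L$, there is a tensor $A_l$ with*
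$$\|A_l\|_F\le1,\qquad\Big\|\sum_iw_i\Psi_l(a_i)-A_l\Big\|_2\le\delta.\tag{2}$$

Condition (2) is convex in $(w,A_l)$. We can therefore impose it on the corrupted input without knowing which pairs are exact.

*Proof of Lemma 3.5(b).* Discard all pairs with $\|a_i\|_2^2>2m$. By Lemma 3.4, no exact pair is lost. We grow a tree of subspaces with root $\{0\}$.

Consider a node $U$ with $\sigma:=\operatorname{dist}(x,U)\ge\rho$. Write $x=x_U+\sigma v$, where $x_U\in U$ and $v\perp U$ is a unit vector. Put
$$c_i=\langle a_i,x_U\rangle/\sigma,\qquad u_i=y_i/\sigma^2,\qquad t_i=\langle a_i,v\rangle.$$
Valid pairs satisfy $s((c_i+t_i)^2-u_i)\ge0$. For fixed $x$ and $U$, an exact pair has $(c_i,u_i)$ distributed as $(c,(c+g)^2)$, with $c\sim\mathcal N(0,\sigma^{-2}-1)$ independent of $g$.

**Constants.** Let $\gamma'=(\bar\alpha-\alpha)/3$. The set $\Omega$ is a countable union of bounded open rectangles whose closures have witnessed neighborhoods. By Lemma 4.2, for each $\sigma\in[\rho,1]$, some finite union of these rectangles has probability greater than $\alpha+2\gamma'$. The probability of an open set is lower semicontinuous in $\sigma$. By compactness, one finite family $O_1,\dots,O_J$ works for every $\sigma\in[\rho,1]$.

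Choose $\iota>0$ so that the $\iota$-neighborhood of each $O_j$ has a witness $q=-1+\sum_{l=1}^L\hat q_l\psi_l$. Let $\Gamma\ge1$ bound both $-\inf q$ and $\sum_l|\hat q_l|$ for these $J$ witnesses. Set
$$\omega=\gamma'/J,\qquad\delta=\omega/(8\Gamma),$$
and require $\epsilon\le\omega/(2\Gamma)$. All these constants depend only on $\alpha$ and $\rho$.

For an exact pair, the event $(c_i,u_i)\in\bigcup_jO_j$ is a Boolean combination of $O(J)$ halfspaces in $a_i$. By the VC bound, it holds for at least $(\alpha+\gamma')m$ exact pairs, simultaneously for all $x$ and $U$. So after the deletions, some $O_j$ contains at least $\omega m$ exact pairs.

**Children of a node.** Enumerate $j$, and enumerate approximations of $x_U$ and $\sigma$ from $(1/m)$-nets of the unit ball of $U$ and of $[\rho,1]$. For each choice, let $S$ be the set of input pairs whose estimated $(c_i,u_i)$ is within $\iota/2$ of $O_j$.

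By convex programming, look for weights $w\in[0,1/m]^S$ of total $\omega$ and tensors $A_1,\dots,A_L$ that satisfy (2) with both bounds doubled. This search succeeds in polynomial time whenever (2) itself is feasible. View $A_l$ as a $d\times d^{l-1}$ matrix. Let $W_l$ be the span of its left singular vectors with singular value at least $\delta$, so $\dim W_l\le4/\delta^2$. The child is $U+W_1+\dots+W_L$.

**One child makes progress.** For the correct choice, $c_i$ is estimated with additive error $O(m^{-1/2})$ and $u_i$ with relative error $O(1/m)$. So $S$ contains at least $\omega m$ exact pairs, and (2) is feasible by Lemma 4.3. Also, every pair in $S$ has $(c_i,u_i)$ within $\iota$ of $O_j$. Thus $q(t_i)\ge0$ for every valid pair in $S$, and
$$-\epsilon\Gamma\le\sum_iw_iq(t_i)=-\omega+\sum_{l=1}^L\hat q_l\Big\langle\sum_iw_i\Psi_l(a_i),v^{\otimes l}\Big\rangle.$$
One of these inner products has absolute value at least $\omega/(2\Gamma)=4\delta$. For that $l$,
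$$2\delta\le|\langle A_l,v^{\otimes l}\rangle|\le\|A_l^\top v\|_2\le2\|\operatorname{Proj}_{W_l}v\|_2+\delta.$$
Hence this child is within distance $\sigma\sqrt{1-\delta^2/4}$ of $x$.

It follows that some node at depth $O(\delta^{-2}\log(1/\rho))$ or less is within $\rho$ of $x$. Up to this depth, the nodes have constant dimension and are polynomially many. Output a $\rho$-net of the unit sphere of each node. ∎

## 5 Reweighted Power Iteration

Both parts of Lemma 3.6 use the same step. We replace $x$ by $-x$ if the starting point is closer to $-x$. Write $h=z-x$ and $r=\|h\|_2$.

**Lemma 5.1.** *Let $\|x\|_2=1$, $\kappa\in(0,1]$ and $r\le R\le\kappa/16$. Suppose $Q$ is symmetric, $\|Q\|_2\le1$, and*
$$z^\top Qz-x^\top Qx\ge\kappa(r-R/8).\tag{3}$$
*Then $z'=z-(\kappa R/8)Qz$ satisfies $\|z'-x\|_2\le(1-\kappa^2/32)R$.*

*Proof.* We have $2h^\top Qz=z^\top Qz-x^\top Qx+h^\top Qh\ge\kappa(r-R/4)$ and $\|Qz\|_2^2\le2$. Therefore
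$$\|z'-x\|_2^2\le r^2-\frac{\kappa^2R}{8}\Big(r-\frac R2\Big).$$
The right side is convex in $r$. At both $r=0$ and $r=R$, it is at most $(1-\kappa^2/16)R^2$. ∎

> **Algorithm 2: Refinement for Sharp Instances**
>
> Set $\kappa=\mu/8$ and $R=\kappa/16$. While $R>\Delta$:
>
> 1. Put $\ell_i=(1-\langle b_i,z\rangle^2)_+$ and $\bar w_i=\dfrac{\tau}{K(1+\ell_i/R)}$.
> 2. Solve $(*)$ with $\xi=1/2$, and let $Q=I/8-\sum_iw_ib_ib_i^\top$.
> 3. Update $z\leftarrow z-(\kappa R/8)Qz$, and then $R\leftarrow(1-\kappa^2/32)R$.

*Proof of Lemma 3.6(a).* We show that (3) holds whenever $r\le R$. Lemma 5.1 then maintains $r\le R$ through all $O(\mu^{-2}\log(1/\Delta))$ iterations. Let $H=zz^\top-xx^\top$. Its nuclear norm is $\|z-x\|_2\|z+x\|_2$, which lies in $[r,3r]$.

**The packing value is large.** We claim that
$$\|z\|_2^2-1+4\,\mathsf{OPT}\ge\mu\|H\|_*.\tag{4}$$
Let $E$ be an optimal dual solution. Let $\theta$ be the $K$-th largest of the numbers $(\ell_i-b_i^\top Eb_i)_+/(1+\ell_i/R)$. Since $\tau\ge3$, we have $\mathsf{OPT}\ge\operatorname{tr}E+3\theta$.

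If $\theta>R/2$, then $4\,\mathsf{OPT}\ge6R\ge2\|H\|_*$. This gives (4), because $\|z\|_2^2-1\ge-\|H\|_*$.

Suppose instead that $\theta\le R/2$. With fewer than $K$ exceptions, the pairs satisfy $\ell_i\le b_i^\top Eb_i+\theta+\ell_i/2$, and hence $b_i^\top(zz^\top+2E)b_i\ge1-2\theta$. Lemma 4.1 gives
$$\|z\|_2^2+2\operatorname{tr}E+4\theta\ge1+\mu\|H\|_*-2\operatorname{tr}E,$$
which again implies (4).

**Invalid pairs have little effect.** The caps give $\sum_{i\in B}w_i\le\zeta$ and $\sum_{i\in B}w_i\ell_i\le\zeta R$. Every pair with $w_i>0$ has $|\langle b_i,z\rangle|<1$. For such a pair,
$$\langle b_i,x\rangle^2-\langle b_i,z\rangle^2\ge\begin{cases}\ell_i,&i\notin B,\\-2|\langle b_i,h\rangle|,&i\in B.\end{cases}$$
By Cauchy–Schwarz and the packing constraint, $\sum_{i\in B}w_i|\langle b_i,h\rangle|\le\sqrt\zeta\,r$. Combining these bounds with (4),
$$z^\top Qz-x^\top Qx\ge\frac{\|z\|_2^2-1}{8}+\frac{\mathsf{OPT}}2-\zeta R-2\sqrt\zeta R\ge\frac{\mu r}8-3\sqrt\zeta R.$$
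By (1), $3\sqrt\zeta\le\mu/64$. This proves (3). ∎

*Proof of Lemma 3.6(b).* Let $\kappa=\gamma^2/8$, and suppose $z$ is a unit vector with $r\le R\le\kappa/16$. Put
$$\ell_i=\min\{R,\,(s(y_i-\langle a_i,z\rangle^2))_+\}$$
if $\langle a_i,z\rangle^2\le2/\gamma$, and $\ell_i=0$ otherwise. Solve $(*)$ with the vectors $a_i$, caps $1/(2m)$ and $\xi=1/2$. Let $M=\sum_iw_ia_ia_i^\top$.

At most $\gamma m$ exact pairs have $\langle a_i,z\rangle^2>2/\gamma$. By Lemma 3.4(ii), at least $\gamma m$ surviving exact pairs therefore have $\ell_i\ge\gamma r/2$. Giving each of them weight $1/(2m)$ is feasible, so $\sum_iw_i\ell_i\ge\kappa r$.

A valid pair with $w_i>0$ satisfies $s(\langle a_i,x\rangle^2-\langle a_i,z\rangle^2)\ge\ell_i$. For an invalid pair with $w_i>0$, the left side is at least $-2\sqrt{2/\gamma}\,|\langle a_i,h\rangle|-\langle a_i,h\rangle^2$. Summing and using Cauchy–Schwarz, for small $\epsilon$ we get
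$$s(x^\top Mx-z^\top Mz)\ge\kappa r-\big(\epsilon+2\sqrt{2\epsilon/\gamma}\big)R-R^2\ge\kappa(r-R/8).$$
This is (3) for $Q=s((z^\top Mz)I-M)$. Since $Qz\perp z$, the vector $z'$ of Lemma 5.1 has norm at least $1$, and normalizing it does not increase its distance to $x$. Repeat $O(\log(1/\Delta))$ times. ∎

## 6 Lower Bounds

For distributions $\mathbb P,\mathbb Q$ on lists of pairs, define
$$\operatorname{Adv}_D=\sup_f\frac{|\mathbf E_{\mathbb P}f-\mathbf E_{\mathbb Q}f|}{\sqrt{\operatorname{Var}_{\mathbb Q}f}}.$$
Here $f$ ranges over polynomials of degree at most $D$ in the sampling vectors, whose coefficients are arbitrary square-integrable functions of the intensities.

**Theorem 6.1.** *Fix one of the following settings:*

- *brightening with $\alpha\ge0$ and $\epsilon>0$, and $L=4$;*
- *dimming with $\alpha>\alpha_1$ and $\epsilon\ge0$, and $L=6$;*
- *dimming with $\alpha>\alpha_2$ and $\epsilon\ge0$, and $L=10$.*

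*Let $d\le m=o((d/D)^{L/2})$. There are distributions $\mathbb P,\mathbb Q$ on lists of $n=O(m)$ pairs with $\operatorname{Adv}_D=o(1)$. Up to total variation $o(1)$, $\mathbb P$ is produced by an $(\alpha,\epsilon)$-adversary from a uniformly random unit $x$. Under $\mathbb Q$, the sampling vectors are standard Gaussian and independent of the intensities.*

For $m\gg d$, accurate recovery would distinguish the two distributions. Under $\mathbb P$, the signal fits a constant fraction of the pairs. Under $\mathbb Q$, the VC bound shows that no unit vector fits a constant fraction to accuracy $o(1)$.

We build $\mathbb P$ from a random pair $(t,y)$ of real numbers. Given $x$, the $n$ samples are independent copies of $(a,y)$, where $\langle a,x\rangle=t$ and $a$ is standard Gaussian on $x^\perp$, independently of $(t,y)$. Under $\mathbb Q$, the intensities keep the same law.

**Lemma 6.2.** *Suppose $\mathbf E[\psi_l(t)\mid y]=0$ for $1\le l<L$, and $\mathbf E\psi_l(t)^2\le C^l$ for all $l$. If $n=o((d/D)^{L/2})$, then $\operatorname{Adv}_D=o(1)$.*

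*Proof.* This is the standard computation [6, 20]. Let $\lambda_l=\mathbf E\big[\mathbf E[\psi_l(t)\mid y]^2\big]\le C^l$. For a multi-index $\beta$ with $|\beta|=l$, the product Hermite polynomial satisfies
$$\mathbf E[\psi_\beta(a)\mid x,y]=\sqrt{l!/\beta!}\;x^\beta\,\mathbf E[\psi_l(t)\mid y].$$
Expand $f$ in this orthonormal basis and apply Cauchy–Schwarz. With $x'$ an independent copy of $x$, we obtain
$$\operatorname{Adv}_D^2\le\sum_{k=1}^D\mathbf E\langle x,x'\rangle^k\sum_{l_1+\dots+l_n=k}\ \prod_i\lambda_{l_i}.$$
We have $0\le\mathbf E\langle x,x'\rangle^k\le(k/d)^{k/2}$. In a nonzero product, every nonzero $l_i$ is at least $L$, so there are at most $2^kn^{k/L}$ such products. The sum is at most $\sum_{k\ge L}(2Cn^{1/L}\sqrt{D/d})^k=o(1)$. ∎

*Proof of Theorem 6.1.* In both constructions below, $t$ has an independent random sign, so its odd conditional moments vanish. Its law is a mixture of bounded variables and possibly a standard Gaussian. The Hermite recurrence gives $|\psi_l(t)|\le(1+|t|)^l$, so $\mathbf E\psi_l(t)^2\le C^l$. It remains to match the even moments and to describe the adversary.

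**Brightening.** Start from $y$ distributed as $g^2$. Combine the following three components with the stated weights, and normalize the resulting measure:

- weight $1$, with $t^2=y$;
- weight $\frac32(y-1)_+$, with $t$ uniform on $[-1,1]$;
- weight $\epsilon(1-y)_+$, with $t^2$ uniform on $[1,1+2/\epsilon]$.

Then $\mathbf E[t^2-1\mid y]$ is proportional to $(y-1)-(y-1)_++(1-y)_+=0$.

The first component consists of exact pairs, and the second of valid pairs. The third has total weight $\epsilon\,\mathbf E(1-g^2)_+<\epsilon/2$. Choose $n$ so that the expected number of exact pairs is about $3m/2$. With probability $1-o(1)$, there are at least $m$ exact pairs and at most $\epsilon m$ invalid ones. The surplus exact pairs count as valid insertions.

**Dimming.** Write $L=4j+2$ with $j\in\{1,2\}$. The smallest squared zero of $\psi_{2j}$ is $1$ for $j=1$ and $3-\sqrt6$ for $j=2$. Choose $y_0$ below this number with $\Pr[g^2>y_0]<\alpha$. Let $\mathbf u(u)=(u,\dots,u^{2j})$ and $\mathbf m=\mathbf E\,\mathbf u(g^2)$.

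We claim that $\mathbf m$ is interior to the convex hull of $\mathbf u([y_0,\infty))$. Otherwise, some nonzero polynomial $q$ of degree at most $2j$ is nonnegative on $[y_0,\infty)$ and has $\mathbf Eq(g^2)\le0$. Its coefficient of $u^{2j}$ is nonnegative. So there is $b\ge0$ such that $q(t^2)-b\psi_{2j}(t)^2$ has degree at most $4j-2$.

Gauss–Hermite quadrature at the zeros $t_k$ of $\psi_{2j}$ has positive weights $\omega_k$ and is exact up to degree $4j-1$. It gives
$$\mathbf Eq(g^2)=b+\sum_k\omega_kq(t_k^2).$$
Every term is nonnegative, so every term vanishes. Then $q$ has degree at most $2j-1$ and has $j$ distinct double zeros in $(y_0,\infty)$. This is impossible, and the claim follows.

Hence $\mathbf m$ is interior to a simplex whose vertices are moment vectors of finitely supported distributions on $[y_0,\infty)$. Spreading each atom over a short interval to its right preserves this. For a small constant $\pi>0$ and every $y\in[0,y_0]$, the point $(\mathbf m-\pi\mathbf u(y))/(1-\pi)$ lies in this simplex. Let $\nu_y$ be the corresponding mixture of the vertex distributions.

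Now draw $y$ as $g^2$ conditioned on $g^2\le y_0$. With probability $\pi$, put $t^2=y$. Otherwise, draw $t^2$ from $\nu_y$. Every pair is valid, and given $y$, the variable $t$ matches the first $4j+1$ Gaussian moments.

Choose $n$ so that $\pi n/m$ tends to a number strictly between $1-\alpha$ and $\Pr[g^2\le y_0]$. The adversary draws $n_1\sim\operatorname{Bin}(n,\pi)$, keeps the first $n_1$ exact pairs with $y\le y_0$, and deletes the rest. It inserts $n-n_1$ pairs of the second kind and shuffles the list. With probability $1-o(1)$, this is possible within its budget. ∎

## 7 Conclusions and Future Directions

The sign of an intensity error does not affect when the signal is identifiable, but it does affect the cost of finding it. Unlimited dimming is compatible with $O(d)$ samples and nearly-linear time until the adversary can delete every above-average reading. Beyond that point, the exponent jumps at thresholds set by Hermite zeros.

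We have not optimized $\epsilon$, and we have not determined the exponent at exactly $\alpha_1$ or $\alpha_2$. Noisy measurements and complex signals are natural next cases. It would also be useful to extend Theorem 3.3 to optima of higher rank, with no dependence on their condition number.

## A Omitted Proofs in Section 3

*Proof of Lemma 3.4.* The covariance bound is standard. Fix a small $\gamma>0$. Let $\chi$ equal $0$ on $(-\infty,\gamma]$, equal $1$ on $[2\gamma,\infty)$, and be linear in between. With independent random signs $\varepsilon_i$, symmetrization and contraction give
$$\mathbf E\sup_{\|H\|_*\le3}\Big(\mathbf E\chi(a^\top Ha)-\frac1m\sum_i\chi(a_i^\top Ha_i)\Big)\le\frac6\gamma\,\mathbf E\Big\|\frac1m\sum_i\varepsilon_ia_ia_i^\top\Big\|_2=O\Big(\frac1\gamma\sqrt{\frac dm}\Big).$$
Take $m\ge C'd/\gamma^4$. By the bounded differences inequality, with probability $1-o(1)$, every symmetric $H$ with $\|H\|_*\le3$ satisfies
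$$\tfrac1m\,\#\{i:a_i^\top Ha_i>\gamma\}\ge\Pr[a^\top Ha\ge2\gamma]-\gamma.\tag{5}$$

**Part (i).** Take $\gamma\le(\alpha_1-\alpha)/3$. For $X\succeq0$, the matrix $X-xx^\top$ has at most one negative eigenvalue. Write it as $P-\lambda vv^\top$, where $P\succeq0$, $\lambda\ge0$, $\|v\|_2=1$ and $Pv=0$.

Suppose $\operatorname{tr}P<(1+\gamma)\lambda$, and let $H=vv^\top-P/\lambda$. The variable $a^\top Pa/\lambda$ is independent of $\langle a,v\rangle$ and has mean at most $1+\gamma$. The function $u\mapsto\Pr[g^2\ge u]$ is convex and decreasing on $[0,\infty)$, with slope at least $-1/3$ for $u\ge1$. Jensen's inequality gives
$$\Pr[a^\top Ha\ge2\gamma]\ge\Pr[g^2\ge1+3\gamma]\ge\alpha_1-\gamma.$$
By (5), $X$ violates at least $(\alpha_1-2\gamma-\alpha)m\ge\gamma m$ pairs of $S$.

So any $X$ that violates fewer than $\lceil\gamma m\rceil$ pairs has $\operatorname{tr}P\ge(1+\gamma)\lambda$. It follows that
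$$\operatorname{tr}X-1=\operatorname{tr}P-\lambda\ge\frac{\gamma}{2+\gamma}(\operatorname{tr}P+\lambda)\ge\frac\gamma3\|X-xx^\top\|_*.$$

**Part (ii).** The case $z=\pm x$ is trivial. Otherwise, the nonzero eigenvalues of $xx^\top-zz^\top$ are $\pm\lambda$, with $\lambda\ge r(z)/2$. Apply (5) to $H=s(xx^\top-zz^\top)/\lambda$. The right side is $\Pr[g_1^2-g_2^2\ge2\gamma]-\gamma$ for independent standard Gaussians $g_1,g_2$. This tends to $1/2$ as $\gamma\to0$, so it is at least $\alpha+2\gamma$ for small $\gamma$. ∎

## B Omitted Proofs in Section 4

*Proof of Lemma 4.2.* By symmetry, assume $c\ge0$. Let $\varphi$ be the Gaussian density.

**Brightening.** If $0\le u<1+c^2$, pick $u_0\in(u,1+c^2)$. For small $\eta>0$, the polynomial $u_0-(c+t)^2+\eta t^4$ has negative Gaussian mean and is bounded below. After scaling, it witnesses a neighborhood of $(c,u)$.

The event $(c+g)^2<1+c^2$ says that $-1/b<g<b$, where $b=\sqrt{1+c^2}-c\le1$. Its probability is at least $1/2$, because
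$$\Pr[0<g<b]\ge b\varphi(b)\ge b\varphi(1/b)\ge\Pr[g\le-1/b].$$

**Dimming.** Define
$$\nu_k(c)=\min_{p\ne0,\ \deg p\le k}\frac{\mathbf E[(c+g)^2p(g)^2]}{\mathbf Ep(g)^2}.$$
If $u>\nu_k(c)$, pick $u_0\in(\nu_k(c),u)$ and a minimizer $p$. After scaling, the polynomial $((c+t)^2-u_0)p(t)^2$ witnesses a neighborhood of $(c,u)$. Its degree is at most $2k+2$. So it suffices to prove
$$\Pr[(c+g)^2>\nu_2(c)]\ge\alpha_2,\qquad\Pr[(c+g)^2>\nu_4(c)]\ge\tfrac12.\tag{6}$$

We first show that, for $0<\beta\le1$,
$$\Pr[(c+g)^2>\beta^2(1+c^2)]\ge\Pr[g^2>\beta^2].\tag{7}$$
Equality holds at $c=0$. With $T=\sqrt{1+c^2}$, the derivative of the left side in $c$ is
$$\big(\varphi(\beta T-c)+\varphi(\beta T+c)\big)\big(\tanh(\beta cT)-\beta c/T\big).$$
This is nonnegative, since $\tanh w\ge w/\sqrt{1+w^2}$ for $w\ge0$ and $1+\beta^2c^2T^2\le T^4$. This proves (7).

Now put $e=c^2-u$. In the basis $\psi_0,\psi_1,\psi_2$, the quadratic form $p\mapsto\mathbf E[((c+g)^2-u)p(g)^2]$ has matrix
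$$\begin{pmatrix}1+e&2c&\sqrt2\\2c&3+e&2\sqrt2\,c\\\sqrt2&2\sqrt2\,c&5+e\end{pmatrix}.$$
Its determinant is $(3+e)(e^2+6e+3)-12c^2(1+e)$. Whenever this is nonpositive, the form is not positive definite, so $\nu_2(c)\le u$.

*Case $c^2\ge3/4$.* At $u=c^2$, the determinant is $9-12c^2\le0$. Hence $\nu_4(c)\le\nu_2(c)\le c^2$. Both probabilities in (6) are at least $\Pr[g>0]=1/2$.

*Case $c^2\le3/4$.* Take $u=(3-\sqrt6)(1+c^2)$, and let $f=(\sqrt6-2)c^2\le c^2$. The determinant equals
$$f\big(f(3\sqrt6+f)-12c^2\big)\le0.$$
Then (7) gives the first bound in (6).

For the second bound, take $p(t)=t^4-15t^2+40+4c(t^3-7t)$. Gaussian moments give
$$\mathbf Ep(g)^2=970+352c^2,\qquad\mathbf E[g\,p(g)^2]=-560c,\qquad\mathbf E[g^2p(g)^2]=370+672c^2.$$
Therefore
$$\mathbf E\big[\big((c+g)^2-0.45(1+c^2)\big)p(g)^2\big]=-66.5-72.9c^2+193.6c^4.$$
This expression is convex in $c^2$, and it is negative at $c^2=0$ and at $c^2=3/4$. So $\nu_4(c)\le0.45(1+c^2)$. The median of $g^2$ is $0.4549\ldots>0.45$, and (7) gives the second bound in (6). ∎

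*Proof of Lemma 4.3.* Fix $l$, and let $Z_i$ be the flattening of $\Psi_l(a_i)$. For independent centered $d_1\times d_2$ random matrices $Y_i$, the main theorem of [23] gives
$$\mathbf E\Big\|\sum_iY_i\Big\|_2=O\Big(\sqrt{V\log(d_1+d_2)}+\log(d_1+d_2)\big(\mathbf E\max_i\|Y_i\|_2^2\big)^{1/2}\Big),$$
where $V=\max\{\|\sum_i\mathbf EY_iY_i^\top\|_2,\|\sum_i\mathbf EY_i^\top Y_i\|_2\}$. We apply this to $Y_i=\varepsilon_iZ_i$.

For a unit vector $p$,
$$\mathbf E\|Z_i^\top p\|_2^2=\sum_j\mathbf E\langle\Psi_l(a_i),p\otimes e_j\rangle^2\le d^{L/2}.$$
The same bound holds for the transpose, so $V\le md^{L/2}$. Gaussian hypercontractivity, applied to each entry, bounds the $L^k$ norm of $\|Z_i\|_F^2$ by $(2kd)^l$. Taking $k=\log m$ gives $\mathbf E\max_i\|Z_i\|_2^2=O((d\log m)^L)$. For our range of $m$, it follows that $\mathbf E\|\frac1m\sum_i\varepsilon_iZ_i\|_2=o(1)$.

Now apply symmetrization and contraction on the unit ball of the nuclear norm, followed by Markov's inequality. With probability $1-o(1)$, every tensor $A$ satisfies
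$$\frac1m\sum_i|\langle\Psi_l(a_i),A\rangle|\le\mathbf E|\langle\Psi_l(a),A\rangle|+\delta\|A\|_*\le\|A\|_F+\delta\|A\|_*.$$
The right side is the support function of the compact convex set $\{A'+A'':\|A'\|_F\le1,\ \|A''\|_2\le\delta\}$. For $w\in[0,1/m]^m$, the left side is at least $\langle\sum_iw_i\Psi_l(a_i),A\rangle$. Hence $\sum_iw_i\Psi_l(a_i)$ lies in that set, which is (2). A union bound over $l\le L$ completes the proof. ∎
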